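# The Critical Dimension for Root-n Estimation over Barron's Class

Claude

*Autonomous unpublished manuscript*

Chen and Shen (1998) observe that a neural network sieve over Barron's class converges fast enough for root-$n$ inference in every fixed dimension $d$. We ask how fast $d$ may grow. Consider a partially linear time series regression with sub-Gaussian errors, whose nonparametric part lies in a Barron ball of fixed radius on $[-1,1]^d$, with $\log d\le n^{1/5}$. We find the minimax rate for the linear coefficient. It is root-$n$ if and only if $d=O(d_n^*)$, where $d_n^*=(\log n/\log\log n)^2$. The upper bound needs no stationarity or mixing, and only second moment and nondegeneracy conditions on the linear regressor. The lower bound holds for i.i.d. data with binary controls and Gaussian errors. If the conditional mean of the linear regressor also lies in the ball and conditional variances stabilize, a plug-in cosine network estimate is asymptotically normal when $d=o(d_n^*)$. Otherwise no estimate has a uniform root-$n$ limit law. For Barron classes of order $s>1$, the boundary is $\log d\asymp(\log n)^{(2s-2)/(2s-1)}$.

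KEYWORDS: Sieve extremum estimates, Barron class, growing dimension, rate and normality, minimax bounds, time series without mixing.

## 1. INTRODUCTION

A PLUG-IN SIEVE ESTIMATE of a smooth functional is typically root-$n$ normal when the underlying function is estimated faster than $n^{-1/4}$. In their Case 1.1, Chen and Shen (1998) point out that neural networks pass this test on the class of Barron (1993) however large the dimension $d$ is. Their dimension is fixed, and their margin over $n^{-1/4}$ vanishes as $d$ increases. In their ARX model, $d$ counts lags and exogenous variables, so it naturally grows with the sample. This raises the question of whether some dimension makes root-$n$ estimation impossible for every method.

Several papers bear on this question. For fixed $d$, Chen and White (1999) develop network rates and normality further, and Ma and Yang (2026) study minimax rates for the function itself. For growing $d$, Klusowski and Barron (2017) give lower bounds for estimating the function; such bounds do not by themselves restrict the estimation of a functional. Chen, Liu, Ma, and Zhang (2020) obtain root-$n$ normality of treatment effect estimates for $d$ up to order $\log n/\log\log n$. They assume i.i.d. data and weight frequencies by the Euclidean norm, whereas we keep the $\ell_1$ weight of Chen and Shen. Bradic, Chernozhukov, Newey, and Zhu (2019) characterize root-$n$ estimability for a given finite dictionary: one of two approximate sparsity indices must exceed $1/2$. Barron's class has an infinite dictionary, and its dimension-free approximation index is exactly $1/2$. We know of no earlier necessary and sufficient condition on $d$.

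We give such a condition for the coefficient $\alpha_0$ in the partially linear model of Robinson (1988), with dependent observations. Under the conditions summarized in the abstract, the minimax rate over Barron's original class is

$$
\sqrt{\frac{\log(e+d/d_n^*)}{n}},\qquad d_n^*=\Big(\frac{\log n}{\log\log n}\Big)^2 .
$$

This rate does not come from multiplying the convergence rates of two nuisance estimates. It is attained even when the linear regressor follows an unknown and changing rule. When that rule lies in Barron's class, the ordinary plug-in estimate attains it. For i.i.d. data, the same boundary governs plug-in estimates of smooth functionals whose Riesz representers lie in the class.

The upper bounds rest on one deterministic inequality, which reduces the Barron ball to countably many nonanticipating test sequences. Martingale differences pass all these tests with high probability, so no blocking is needed. An instrument that passes them can also be constructed from an arbitrary regressor. The lower bound hides a small signal in many network units at once, so that the data cannot tell it from noise.

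Section 2 defines the model and gives examples. Sections 3 and 4 treat the rate and normality, Section 5 returns to the examples, and Section 6 summarizes. Proofs are in the Appendices.

## 2. DEFINITIONS AND EXAMPLES

### 2.1. *Barron's Class and the Sieve Estimate*

Fix $s\ge1$. For a real function $\theta$ on $[-1,1]^d$, let

$$
\|\theta\|_s=\inf\Big\{\int\max(1,|a|_1)^s\,d|\mu|(a):\ \theta(z)=\int e^{\mathrm i a\cdot z}d\mu(a)\text{ on }[-1,1]^d\Big\},\tag{2.1}
$$

where $\mu$ is a complex measure and $|a|_1=\sum_j|a_j|$. Note that $\sup|\theta|\le\|\theta\|_s$. For $s=1$, the balls of this norm are the class (2.3) of Chen and Shen, restricted to the cube.

We observe $(Y_t,X_t,Z_t)$, $t=1,\dots,n$, with $X_t$ scalar, $Z_t\in[-1,1]^d$, and

$$
Y_t=\alpha_0X_t+\theta_0(Z_t)+e_t.\tag{2.2}
$$

Thus $\alpha_0$ is the average partial derivative of the regression function with respect to $X_t$. Let $\mathcal G_t$ be generated by $Z_t$ and all earlier observations, and let $\mathcal H_t$ be generated by $\mathcal G_t$ and $X_t$. We write $v\cdot v'$ and $|v|$ for the Euclidean inner product and norm on $\mathbb R^n$, and identify a function $\theta$ with the vector $(\theta(Z_t))_{t\le n}$.

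The *sieve extremum estimate* $(\tilde\alpha,\tilde\theta)$ is any measurable choice with $|\tilde\alpha|\le2$, $\|\tilde\theta\|_s\le2$, and

$$
|Y-\tilde\alpha X-\tilde\theta|^2\le\inf_{|\alpha|\le2,\ \|\theta\|_s\le2}|Y-\alpha X-\theta|^2+n^{-1}.\tag{2.3}
$$

By Carathéodory's theorem, the infimum is attained on the cosine network sieve

$$
\Theta_n=\Big\{\sum_{j=1}^{n+1}b_j\cos(a_j\cdot z+a_{0,j}):\ \sum_j|b_j|\max(1,|a_j|_1)^s\le2\Big\}.\tag{2.4}
$$

Throughout, $d=d_n\ge2$ and $\log d\le n^{1/5}$. Limits are taken along arbitrary sequences of data generating processes that satisfy the stated conditions, so the results are uniform. The constants $c,C>0$ depend only on $s$ unless indicated otherwise. Define

$$
k=\Big\lceil\frac{\log n}{\log d}\Big\rceil,\qquad w_n^2=k^{2-2s}\log\Big(1+\frac{\sqrt d}{k}\Big).\tag{2.5}
$$

Since $\log(1+x/k)\ge k^{-1}\log(1+x)$,

$$
c(\log n)^{1-2s}\le\tfrac12k^{1-2s}\log d\le w_n^2\le2\log d.\tag{2.6}
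$$

### 2.2. *Regression Examples*

EXAMPLE 1 (ARX Model with Feedback): Let (2.2) hold with $X_t=m_0(Z_t)+u_t$. The vector $Z_t$ collects transforms such as $\tanh Y_{t-j}$ and $\tanh X_{t-j}$, $j\ge1$, together with exogenous variables in $[-1,1]$. The errors $\{e_t\}$ and $\{u_t\}$ are independent i.i.d. sequences, independent of the exogenous variables and the initial values. The initial values are otherwise arbitrary.

EXAMPLE 2 (Smooth Functionals): Let $Y_t=\theta_0(Z_t)+e_t$ with i.i.d. observations. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(Z_t)$. The parameter of interest is $f(\theta_0)$, where for a constant $C_1$ and all $\|\theta\|_s\le2$,

$$
|f(\theta)-f(\theta_0)-\langle\theta-\theta_0,v^*\rangle|\le C_1\|\theta-\theta_0\|^2,\qquad\|v^*\|_s\le1.\tag{2.7}
$$

This covers linear functionals, such as weighted average derivatives, whose representers satisfy the norm bound. It also covers $f(\theta)=\|\theta\|^2/2$ when $\|\theta_0\|_s\le1$.

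EXAMPLE 3 (Gaussian Benchmark): Let $\mathcal N$ be the set of i.i.d. models (2.2) in which $Z_t$ is uniform on $\{-1,1\}^d$, $X_t=m_0(Z_t)+u_t$, and $|\alpha_0|,\|\theta_0\|_s,\|m_0\|_s\le1$. The errors $e_t$ and $u_t$ are centered normal, independent of each other and of $Z_t$, with unknown variances in $[1/2,1]$.

## 3. RATE OF CONVERGENCE

Let $\bar X_t=\max(-1,\min(X_t,1))$.

**Condition A**

A.1. $|\alpha_0|\le1$ *and* $\|\theta_0\|_s\le1$.

A.2. $E[\exp(xe_t)\mid\mathcal H_t]\le\exp(x^2/2)$ *for all real* $x$.

A.3. $EX_t^2\le C_0$ *and* $\operatorname{var}(\bar X_t\mid\mathcal G_t)\ge c_0$, *for constants* $C_0,c_0>0$.

Every model in $\mathcal N$ satisfies Condition A, with absolute constants $C_0$ and $c_0$.

Lemma 3 in Appendix A constructs a one-step-ahead forecast $\hat m_t$ of $\bar X_t$. We use the forecast error $\hat u_t=\bar X_t-\hat m_t$ as an instrument and set

$$
\hat\alpha=\tilde\alpha+\frac{\hat u\cdot(Y-\tilde\alpha X-\tilde\theta)}{\hat u\cdot X},\tag{3.1}
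$$

with $\hat\alpha=\tilde\alpha$ if the denominator vanishes.

THEOREM 1—Rate: (i) *Under Condition A,* $\hat\alpha-\alpha_0=O_P\big((1+w_n)n^{-1/2}\big)$.

(ii) *There is* $c>0$ *such that every sequence of estimates* $\check\alpha$ *satisfies*

$$
\liminf_{n\to\infty}\ \sup_{P\in\mathcal N}P\big(|\check\alpha-\alpha_0|\ge c(1+w_n)n^{-1/2}\big)\ge\tfrac14 .
$$

Root-$n$ estimation is therefore possible exactly when $w_n$ is bounded. The corollary restates this in terms of $d$.

COROLLARY 1: (i) *Let* $s=1$. *Then* $1+w_n^2\asymp\log(e+d/d_n^*)$. *In particular,* $w_n=O(1)$ *if and only if* $d=O(d_n^*)$. *Also,* $w_n\to0$ *if and only if* $d=o(d_n^*)$.

(ii) *Let* $s>1$ *and* $\gamma=(2s-2)/(2s-1)$. *Then* $w_n=O(1)$ *if and only if* $\log d=O((\log n)^\gamma)$, *and* $w_n\to0$ *if and only if* $\log d=o((\log n)^\gamma)$.

REMARK 1: (a) The square in $d_n^*$ has a simple explanation. Frequencies well below $k$ are absorbed by polynomials with few coefficients, and a unit with frequency of size $k$ has weight at most of order $k^{-s}$. Such a unit can hide about $\min(d,k^2)$ bits, because changing $k^2$ coordinates of its frequency by $1/k$ changes it by a fixed amount. For $s=1$ the resulting bias reaches $n^{-1/2}$ when $d\asymp k^2$. Directions with $k^2$ entries of size $1/k$ also appear in Klusowski and Barron's (2017) bound for Hermite networks.

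(b) Condition A places no structure on $E[X_t\mid\mathcal G_t]$, which need not be estimable. For independent data, results that restrict only one nuisance function are known; see Hirshberg and Wager (2021). Here $X_t$ may react to past errors, so the weights must not anticipate the future. Deshpande, Mackey, Syrgkanis, and Taddy (2018) use sequential weights for this reason in linear models.

(c) Part (ii) applies to every estimate, including the sigmoid sieve estimate of Chen and Shen. Our upper bounds concern (2.3) and (3.1). We do not claim that a sigmoid sieve with bounded weights reaches the same boundary, nor that these estimates can be computed quickly.

## 4. ASYMPTOTIC NORMALITY

We now study the plug-in estimate $\tilde\alpha$ itself. The next condition controls the direction of its Riesz representer.

**Condition B**

B.1. $X_t=m_0(Z_t)+u_t$, *where* $\|m_0\|_s\le1$ *and* $E[\exp(xu_t)\mid\mathcal G_t]\le\exp(x^2/2)$ *for all real* $x$.

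B.2. *For constants* $\Sigma,\Omega>0$, *in probability,*

$$
n^{-1}\sum_tE[u_t^2\mid\mathcal G_t]\to\Sigma,\qquad n^{-1}\sum_tu_t^2E[e_t^2\mid\mathcal H_t]\to\Omega .
$$

THEOREM 2—Normality: (i) *Under A.1, A.2, and Condition B,*

$$
\tilde\alpha-\alpha_0=\frac{\sum_tu_te_t}{\sum_tu_t^2}+O_P(w_nn^{-1/2}).
$$

*If* $w_n\to0$, *then* $n^{1/2}(\tilde\alpha-\alpha_0)\Rightarrow N(0,\Omega/\Sigma^2)$.

(ii) *Suppose* $\limsup w_n>0$. *Then there are no estimates* $\check\alpha$ *and no law* $G$ *such that* $n^{1/2}(\check\alpha-\alpha_0)\Rightarrow G$ *along every sequence in* $\mathcal N$ *whose two error variances tend to one.*

REMARK 2: (a) In $\mathcal N$, the variance $\Omega/\Sigma^2$ is the usual efficiency bound $\operatorname{var}(e_t)/\operatorname{var}(u_t)$. Thus the plug-in estimate attains this bound uniformly whenever any estimate does. It is also rate optimal beyond the critical dimension.

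(b) For $s=1$ and $d\asymp d_n^*$, root-$n$ estimation is still possible, but a uniform limit law no longer exists.

(c) The proof of (i) uses the local alternatives of Shen (1997) and Chen and Shen (1998). Lemma 2 below replaces their stochastic equicontinuity conditions.

## 5. APPLICATIONS

EXAMPLE 1 CONTINUED: Let $\tilde\sigma^2=n^{-1}|Y-\tilde\alpha X-\tilde\theta|^2$.

PROPOSITION 1: *Suppose* $|\alpha_0|,\|\theta_0\|_s,\|m_0\|_s\le1$. *Suppose the laws of* $e_t$ *and* $u_t$ *do not depend on* $n$, *have positive variances* $\sigma_e^2$ *and* $\sigma_u^2$, *and have moment generating functions bounded by* $\exp(x^2/2)$. *If* $w_n\to0$, *then*

$$
n^{1/2}(\tilde\alpha-\alpha_0)\Rightarrow N(0,\sigma_e^2/\sigma_u^2),\qquad n^{1/2}(\tilde\sigma^2-\sigma_e^2)\Rightarrow N(0,\operatorname{var}(e_t^2)).
$$

EXAMPLE 2 CONTINUED: Let $\tilde\theta$ be defined by (2.3) with $X_t\equiv0$.

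PROPOSITION 2: (i) *Suppose* $\|\theta_0\|_s\le1$, *A.2 holds, and* $f$ *satisfies* (2.7). *Then*

$$
f(\tilde\theta)-f(\theta_0)=n^{-1}\sum_te_tv^*(Z_t)+O_P(w_nn^{-1/2}).
$$

(ii) *Let* $f(\theta)=\|\theta\|^2/2$, *let* $Z_t$ *be uniform on* $\{-1,1\}^d$, *and let* $e_t$ *be centered normal and independent of* $Z_t$, *with unknown variance in* $[1/2,1]$. *If* $\limsup w_n>0$, *then no estimate of* $f(\theta_0)$ *has this expansion with remainder* $o_P(n^{-1/2})$ *uniformly over these models with* $\|\theta_0\|_s\le1$.

REMARK 3: For $s=1$, Proposition 1 allows $o((\log n/\log\log n)^2)$ lags with no drift or mixing condition. The lower bounds use exogenous binary controls. We do not claim them for a pure autoregression or for every design distribution.

## 6. SUMMARY

Barron's class supports root-$n$ estimation of a partially linear coefficient up to an explicit critical dimension, and no further. For the original class this dimension is $(\log n/\log\log n)^2$. Within Condition A, temporal dependence and an unrestricted linear regressor leave the minimax rate unchanged. It remains open whether the boundary is the same when the radius of the ball is unknown, and whether a polynomial-time estimate can reach it.

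## APPENDIX A: PROOFS OF THEOREMS

Write $w=w_n$, $\rho=n^{1/8}\log n$, and $K=\lfloor\log n/(4\log d)\rfloor$. Then $k\le4(K+1)$, and the number $N$ of monomials of degree at most $K$ satisfies $N\le2d^K\le2n^{1/4}$. By (2.6),

$$
w\le2n^{1/10},\qquad 1+\rho^2+w^2+\rho n^{3/10}=o(\sqrt n\,w).\tag{a.1}
$$

The notation $U\lesssim V$ means that $U\le\xi_nV$ with probability tending to one, for some $\xi_n=O_P(1)$.

LEMMA 1: *There are countably many continuous functions* $\Psi_i:[-1,1]^d\to[-1,1]$ *and numbers* $L_i\ge1$, *with* $\sum_ie^{-L_i}\le1/3$, *such that every* $\theta$ *with* $\|\theta\|_s\le1$ *can be written as*

$$
\theta=p+\sum_i\lambda_i\Psi_i,\qquad\sum_i|\lambda_i|\sqrt{L_i}\le Cw.
$$

*Here* $p$ *is a polynomial of degree at most* $K$ *whose absolute coefficients sum to at most* $Cn^{1/4}$.

PROOF OF LEMMA 1: We first represent $e^{\mathrm ia\cdot z}/\max(1,|a|_1)^s$, allowing complex functions and coefficients. Put $\kappa=(K+1)/(2e)$.

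*Case 1:* $|a|_1\le\kappa$. Let $p$ come from the terms of degree at most $K$ in the exponential series. Its absolute coefficients sum to at most $e^\kappa\le2n^{1/4}$. For $j>K$, the $j$th term is a combination of the $d^j$ products $z_{l_1}\cdots z_{l_j}$, with total absolute coefficient at most $|a|_1^j/j!\le2^{-j}$. Give each such product the number $L=j\log(4d)+2$. The weighted sum of coefficients is at most

$$
\sum_{j>K}2^{-j}\sqrt{j\log(4d)+2}\le C\sqrt{2^{-K}\log d}\le C\sqrt{k^{1-2s}\log d}\le Cw .
$$

*Case 2:* $|a|_1>\kappa$. Put $\ell=\lceil|a|_1\rceil$ and $q=(1+\ell^{-2})^{1/2}$. For $\nu\in\mathbb Z^d$ define

$$
\Psi_{\ell,\nu}(z)=\prod_{j=1}^d\Big(\frac{1+\mathrm i\,\operatorname{sgn}(\nu_j)z_j/\ell}{q}\Big)^{|\nu_j|},
$$

$$
L_{\ell,\nu}=|\nu|_1\log(1+d/\ell^2)+d\log(1+2\ell^2/d)+2\log\ell+3 .
$$

Then $|\Psi_{\ell,\nu}|\le1$. Summing geometric series gives $\sum_\nu e^{-L_{\ell,\nu}}=e^{-3}\ell^{-2}$.

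Let $\nu_j=\operatorname{sgn}(a_j)N_j$, where the $N_j$ are independent Poisson variables with means $q\ell|a_j|$. The Poisson generating function gives

$$
e^{\mathrm ia\cdot z}=e^{(q-1)\ell|a|_1}\,E\Psi_{\ell,\nu}(z),\qquad(q-1)\ell|a|_1\le\tfrac12 .
$$

This is a form of the Poisson estimator used in simulation; see Beskos, Papaspiliopoulos, Roberts, and Fearnhead (2006).

Let $x=d/\ell^2$. Since $E|\nu|_1\le\sqrt2\ell^2$,

$$
EL_{\ell,\nu}\le\ell^2\big[\sqrt2\log(1+x)+x\log(1+2/x)\big]+2\log\ell+3\le C\ell^2\log(1+\sqrt d/\ell).
$$

For the last step, the bracket is at most $\sqrt2\log(1+x)+2$ when $x\ge1$ and at most $3\sqrt x$ when $x\le1$, while $\ell^2\log(1+\sqrt d/\ell)\ge\ell\log2$.

By Jensen's inequality and $\max(1,|a|_1)\ge\ell/2$, the weighted sum of coefficients is at most $C\ell^{1-s}[\log(1+\sqrt d/\ell)]^{1/2}$. This expression decreases in $\ell$, and $\ell\ge\kappa\ge k/(8e)$. Hence it is at most $Cw$.

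In both cases the coefficients are measurable in $a$. Integrate against a measure representing $\theta$ whose cost in (2.1) is at most $2$, take real parts, and list the real and imaginary parts of each $\Psi_{\ell,\nu}$ separately. The sum of the $e^{-L_i}$ is at most $e^{-2}/3+2e^{-3}\pi^2/6<1/3$. *Q.E.D.*

LEMMA 2: *There are countably many vectors* $\psi_i\in\mathbb R^n$ *and constants* $L_i\ge1$, *with* $|\psi_i|\le1$ *and* $\sum_ie^{-L_i}\le1$, *such that* $\psi_{i,t}$ *is a measurable function of* $Z_1,\dots,Z_t$ *and the following holds. Put* $\|v\|_*=\sup_i|v\cdot\psi_i|/\sqrt{L_i}$. *Then for all* $v\in\mathbb R^n$ *and all* $\theta$ *with* $\|\theta\|_s<\infty$,

$$
|v\cdot\theta|\le C\|v\|_*\big(\rho|\theta|+\sqrt n\,w\|\theta\|_s\big).\tag{a.2}
$$

*Under A.2,* $P(\|e\|_*>x)\le2e^{1-x^2/2}$ *for* $x\ge\sqrt2$. *The same bound holds for* $u$ *under B.1.*

PROOF OF LEMMA 2: We use recursive least squares residuals, as in Brown, Durbin, and Evans (1975) and Lai and Wei (1982). Let $\phi_t\in[-1,1]^N$ list the monomials of degree at most $K$ at $Z_t$. Set

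$$
\Gamma_t=n^{-3}I+\sum_{j\le t}\phi_j\phi_j^T,\qquad A_{tj}=\phi_t^T\Gamma_t^{-1}\phi_j\,1(j\le t).
$$

For $y\in\mathbb R^n$, let $J_t$ be the minimum over $\beta$ of $n^{-3}|\beta|^2+\sum_{j\le t}(y_j-\phi_j^T\beta)^2$, attained at $\beta_t$. Then $(Ay)_t=\phi_t^T\beta_t$ and $J_t\ge J_{t-1}+(y_t-\phi_t^T\beta_t)^2$. Therefore

$$
|(I-A)y|^2\le\min_\beta\Big\{n^{-3}|\beta|^2+\sum_t(y_t-\phi_t^T\beta)^2\Big\}\le|y|^2.\tag{a.3}
$$

Taking $y$ to be the $j$th unit vector gives $\sum_tA_{tj}^2\le2A_{jj}$. Also $A_{jj}>0$ and $1-A_{jj}=\det\Gamma_{j-1}/\det\Gamma_j$, so

$$
\sum_jA_{jj}\le\log(\det\Gamma_n/\det\Gamma_0)\le N\log(1+n^4).
$$

The family $\{\psi_i\}$ has three parts:

1. The vectors $n^{-1/2}(I-A)\Psi_i$, with the numbers $L_i$ of Lemma 1.
2. The $n$ normalized columns $(A_{tj}/\sqrt{2A_{jj}})_{t\le n}$, each with $L=\log(3n)$.
3. The $n$ unit vectors, each with $L=\log(3n)$.

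All are nonanticipating and have norm at most one, and each part contributes at most $1/3$ to $\sum e^{-L}$.

By homogeneity assume $\|\theta\|_s=1$. Lemma 1 gives

$$
v\cdot\theta=\sum_i\lambda_i\,v\cdot(I-A)\Psi_i+(A^Tv)\cdot\theta+v\cdot(I-A)p .
$$

The first term is at most $C\|v\|_*\sqrt n\,w$ in absolute value. For the second,

$$
|A^Tv|^2\le2\|v\|_*^2\log(3n)\sum_jA_{jj}\le C\rho^2\|v\|_*^2 .
$$

For the third, (a.3) gives $|(I-A)p|\le Cn^{-5/4}$, while $|v|\le\sqrt{n\log(3n)}\,\|v\|_*$. This proves (a.2).

Finally, successive conditioning gives $E\exp(x\,e\cdot\psi_i-x^2|\psi_i|^2/2)\le1$. Hence $P(|e\cdot\psi_i|>x\sqrt{L_i})\le2e^{-x^2L_i/2}$. For $x\ge\sqrt2$ this is at most $2e^{-L_i}e^{1-x^2/2}$, and we sum over $i$. The proof for $u$ is the same. *Q.E.D.*

The next lemma applies the defensive forecasting method of Vovk, Takemura, and Shafer (2005), in the supermartingale form of Chernov, Kalnishkan, Zhdanov, and Vovk (2010).

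LEMMA 3: *There are forecasts* $\hat m_t\in[-1,1]$, *depending measurably on* $Z_1,\dots,Z_t$ *and* $\bar X_1,\dots,\bar X_{t-1}$, *such that* $\hat u=\bar X-\hat m$ *satisfies* $\|\hat u\|_*\le3$ *and* $|\hat u\cdot\hat m|\le3\sqrt n$ *for every data sequence.*

PROOF OF LEMMA 3: Add $\psi_0=\hat m/\sqrt n$, with $L_0=1$, to the family of Lemma 2. Define

$$
\Pi_t=\sum_i\sum_{\pm}e^{-L_i}\exp\Big(\pm\sqrt{L_i}\sum_{j\le t}\psi_{i,j}\hat u_j-\frac{L_i}2\sum_{j\le t}\psi_{i,j}^2\Big),\qquad\Pi_0<3 .
$$

Given the past and $Z_t$, write $\Pi_t=F(x,m)$, where $x=\bar X_t$ and $m=\hat m_t$. Each term is its previous value times a factor $\exp(b(x-m)-b^2/2)\le e^2$, with $b=\pm\sqrt{L_i}\psi_{i,t}$. So the series converges uniformly, and $F$ is continuous and convex in $x$. Hoeffding's lemma gives, for each $m\in[-1,1]$,

$$
\tfrac{1+m}2F(1,m)+\tfrac{1-m}2F(-1,m)\le\Pi_{t-1}.
$$

Let $\hat m_t$ be the smallest zero of $F(1,\cdot)-F(-1,\cdot)$ in $[-1,1]$. If this difference is positive throughout, take $\hat m_t=1$; if it is negative throughout, take $\hat m_t=-1$. In each case $F(\pm1,\hat m_t)\le\Pi_{t-1}$, so $\Pi_t\le\Pi_{t-1}$ by convexity.

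Thus $\Pi_n<3$. This gives $\sqrt{L_i}\,|\psi_i\cdot\hat u|\le\log3+3L_i/2\le3L_i$ for every $i$, including $i=0$. *Q.E.D.*

The last lemma supplies all the lower bounds. Offsetting a hidden signal by a smaller error variance is a device from sparse linear regression; see Ingster, Tsybakov, and Verzelen (2010) and Cai and Guo (2017).

LEMMA 4: *Suppose* $w_n\ge\varepsilon>0$ *along a subsequence. Let* $Z$ *be uniform on* $\{-1,1\}^d$ *and let* $\zeta\sim N(0,1)$ *be independent of* $Z$. *Along the subsequence there are numbers* $r\to0$, *with* $r\ge c_\varepsilon w_n/\sqrt n$, *and finitely supported priors* $\pi$ *on functions* $g$ *with* $\|g\|_s\le1$ *and* $Eg(Z)^2=r$, *such that*

$$
\Big\|\int P_g\,d\pi(g)-P_0\Big\|_{TV}\to0 .
$$

*Here* $P_g$ *is the law of* $n$ *independent copies of* $(Z,\,g(Z)+\sqrt{1-r}\,\zeta)$, *and* $P_0$ *is that of* $n$ *copies of* $(Z,\zeta)$.

PROOF OF LEMMA 4: Constants may depend on $\varepsilon$, and $n$ is large. By (2.5), $\sqrt d\ge\varepsilon^2k$. Hence $\sqrt d\log d\ge\varepsilon^2\log n$ and $d\to\infty$. Take two disjoint groups of $d'=\lfloor d/2\rfloor$ coordinates, denoted $z'$ and $z''$. We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L_2(Z)$.

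*Step 1: Labels.* For a set $S$ of $33k$ coordinates of $z'$, put

$$
\chi_S(z)=\cos\Big(\frac\pi2\sum_{j\in S}(1-z_j)\Big).
$$

On $\{-1,1\}^d$ this equals $\prod_{j\in S}z_j$. The number of such sets is at least $(d'/(33k))^{33k}\ge d^{11k}\ge n^{11}$.

Choose $n^2$ of them successively, each different from every symmetric difference of at most five earlier choices. At most $n^{10}$ sets are excluded at any stage, so this is possible. Any six of the chosen variables $\chi_S(Z)$ are then independent uniform signs.

*Step 2: Hidden directions.* Let $J=\min(2k^2,d')$, $M=\lfloor d'/J\rfloor$, and $\Lambda=\log(eM)$. Then

$$
J\asymp k^2,\qquad c\log(1+\sqrt d/k)\le\Lambda\le C\log d .
$$

Form $J$ disjoint blocks of $M$ coordinates of $z''$. A random vector $b$ selects one coordinate in each block and gives it the value $\pm J^{-1/2}$. All choices are uniform and independent, and all other entries are zero. Then $|b|_1\le2k$. Put

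$$
h_b(z)=\cos(b\cdot z)-\cos^J(J^{-1/2}),\qquad |h_b|\le2 .
$$

For two such vectors $b$ and $b'$, let $\xi_j\in\{0,\pm1\}$ be $J$ times their inner product in block $j$. Let $\Xi=\sum_j\xi_j$ and $x_0=\tan^2(J^{-1/2})$, so that $1/J\le x_0<2/J\le1$. Computing $E\cos((b\mp b')\cdot Z)$ block by block gives

$$
\langle h_b,h_{b'}\rangle=(1+x_0)^{-J}\Big[\tfrac12\prod_j(1+x_0\xi_j)+\tfrac12\prod_j(1-x_0\xi_j)-1\Big].
$$

Consequently $H=\|h_b\|^2$ does not depend on $b$, and

$$
4\ge H\ge e^{-2}\binom J2x_0^2\ge\frac{e^{-2}}4,\qquad\langle h_b,h_{b'}\rangle\le\cosh(x_0\Xi)-1\le\frac{4\Xi^2}{J^2}.\tag{a.4}
$$

For independent $b$ and $b'$, the $\xi_j$ are independent, and

$$
Ee^{x\xi_j}=1+(\cosh x-1)/M\le e^{2x^2/\Lambda}.
$$

For $|x|\ge\Lambda$ this follows from the bound $e^{|x|}$. For $|x|\le\Lambda$ it follows from $\cosh x-1\le x^2e^\Lambda/(2\Lambda^2)$. Thus $Ee^{x\Xi}\le e^{2Jx^2/\Lambda}$. Integrating over a normally distributed $x$ gives

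$$
E\exp\big(\Lambda\Xi^2/(16J)\big)\le\sqrt2.\tag{a.5}
$$

*Step 3: The prior.* Set

$$
\tau^2=\frac{J\Lambda}{128\,n},\qquad T=\Big\lfloor\frac1{2\tau(54k)^s}\Big\rfloor .
$$

Since $\log d\le n^{1/5}$ and $k\le C\log n$, we have $T\to\infty$ and $T\le C\sqrt n$. Form $T$ disjoint cells, each containing $n$ of the labels from Step 1. Draw $S_i$ uniformly from cell $i$ and $b_i$ as in Step 2, all independently, and put

$$
g=\tau\sum_{i=1}^T\chi_{S_i}h_{b_i}.
$$

Each product $\chi_Sh_b$ is a combination of cosines with total absolute weight at most $2$ and with frequencies of $\ell_1$ norm at most $33\pi k/2+2k\le54k$. Hence $\|g\|_s\le1$.

By orthogonality of the labels, $r=\|g\|^2=T\tau^2H\asymp\tau k^{-s}$. It follows that

$$
cw/\sqrt n\le r\le Cn^{-2/5},\qquad nr^3\to0,\qquad\eta:=n\tau^4T\le CJ\Lambda r\to0.\tag{a.6}
$$

Let $R_g(z'')=\tau^2\sum_ih_{b_i}(z'')^2$. Its mean over $Z$ is $r$. At each fixed binary $z''$ its prior mean is also $r$, because $b\cdot z$ has the same law whether $b$ or $z$ is randomized. Its prior variance is at most $4\tau^4T$. By Markov's inequality, the event

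$$
\mathcal E=\{n\|R_g-r\|^2\le\sqrt\eta\}
$$

has prior probability at least $1-4\sqrt\eta$. Let $\pi$ be the prior conditioned on $\mathcal E$.

*Step 4: The chi-square distance.* For two draws $g$ and $g'$, a Gaussian integral gives $\int dP_g\,dP_{g'}/dP_0=D(g,g')^n$, where

$$
D(g,g')=(1-r^2)^{-1/2}Ee^{Q},\qquad Q=\frac{2gg'-r(g^2+g'^2)}{2(1-r^2)} .
$$

Since $|g|,|g'|\le1$, we have $e^Q\le1+Q+Q^2/2+C|Q|^3$. Conditioning on $z''$ and using six-wise independence gives $Eg^4\le Cr^2$ and $Eg^6\le Cr^3$. Hence

$$
EQ\le\frac{\langle g,g'\rangle}{1-r^2}-r^2,\qquad EQ^2\le Eg^2g'^2+Cr^3,\qquad E|Q|^3\le Cr^3 .
$$

These bounds and $-\tfrac12\log(1-r^2)\le r^2/2+r^4$ give

$$
\log D\le\frac{\langle g,g'\rangle}{1-r^2}+\tfrac12\big(Eg^2g'^2-r^2\big)+Cr^3.\tag{a.7}
$$

Let $I=\{i:S_i=S_i'\}$. Then $\langle g,g'\rangle=\tau^2\sum_{i\in I}\langle h_{b_i},h_{b_i'}\rangle$. Four-wise independence gives

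$$
E[g^2g'^2\mid z'']\le R_gR_{g'}+2\Big(\tau^2\sum_{i\in I}h_{b_i}h_{b_i'}\Big)^2\le R_gR_{g'}+32\tau^4T|I| .
$$

If both draws lie in $\mathcal E$, then $n(ER_gR_{g'}-r^2)\le\sqrt\eta$ by the Cauchy–Schwarz inequality. Let $\Xi_i$ be the variable $\Xi$ for the pair $(b_i,b_i')$. Combining (a.4), (a.6), and (a.7), and using $1-r^2\ge1/2$, we obtain

$$
n\log D\le o(1)+\sum_{i\in I}\Big(\frac{\Lambda\Xi_i^2}{16J}+16\eta\Big),
$$

where the $o(1)$ term is deterministic.

Under the unconditioned prior, the events $\{i\in I\}$ are independent, have probability $1/n$, and are independent of the $\Xi_i$. By (a.5),

$$
1+\chi^2\Big(\int P_g\,d\pi,\,P_0\Big)\le\frac{e^{o(1)}}{(1-4\sqrt\eta)^2}\Big(1+\frac{\sqrt2\,e^{16\eta}}n\Big)^T\to1 .
$$

Thus the chi-square distance tends to zero, and so does the total variation distance. *Q.E.D.*

PROOF OF THEOREM 1: (i) We first show that the instrument is relevant. Since $|\hat m_t|\le1$, we have $\hat u_t(X_t-\bar X_t)\ge0$. Lemma 3 then gives

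$$
\hat u\cdot X\ge\hat u\cdot\bar X\ge|\hat u|^2-3\sqrt n .
$$

Also $|\hat u_t|\le2$ and $E[\hat u_t^2\mid\mathcal G_t]\ge c_0$. By Chebyshev's inequality for martingales, $\hat u\cdot X\ge c_0n/2$ with probability tending to one.

Put $\Delta=\tilde\alpha-\alpha_0$, $h=\tilde\theta-\theta_0$, and $F=\Delta X+h$. Then $|\Delta|\le3$ and $\|h\|_s\le3$. By (2.3), $|F|^2\le2e\cdot F+n^{-1}$. Since $E(e\cdot X)^2\le C_0n$, Lemma 2 yields

$$
|F|^2\lesssim\sqrt n(1+w)+\rho|h| .
$$

Next, $\Delta\,\hat u\cdot X=\hat u\cdot F-\hat u\cdot h$. Lemmas 2 and 3 and the bound $|h|\le3\sqrt n$ give $\sqrt n|\Delta|\lesssim|F|+\rho+w$. Since $|X|\lesssim\sqrt n$, it follows that $|h|\lesssim|F|+\rho+w$. Combining the two bounds and using (a.1),

$$
|h|^2\lesssim\sqrt n(1+w)\lesssim n^{3/5}.
$$

A second application of Lemmas 2 and 3 gives $|\hat u\cdot h|\lesssim\rho n^{3/10}+\sqrt n\,w\lesssim\sqrt n\,w$. Finally,

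$$
\hat\alpha-\alpha_0=\frac{\hat u\cdot e-\hat u\cdot h}{\hat u\cdot X}.
$$

Since $\hat u_t$ is $\mathcal H_t$-measurable, $E(\hat u\cdot e)^2\le4n$. This proves (i).

(ii) It suffices to treat separately subsequences with $w_n\le1$ and with $w_n>1$.

If $w_n\le1$, compare $\alpha_0=0$ with $\alpha_0=n^{-1/2}$, taking $\theta_0=m_0=0$ and unit variances. The Kullback–Leibler divergence is $1/2$, so the total variation distance is at most $1/2$. Under one of the two models, the error is at least $n^{-1/2}/2$ with probability at least $1/4$.

If $w_n>1$, apply Lemma 4 with $\varepsilon=1$. Let $V_t$ be the response in that lemma, let $W_t\sim N(0,1)$ be independent noise, and put

$$
X_t=(V_t+W_t)/\sqrt2,\qquad Y_t=(V_t-W_t)/\sqrt2 .
$$

Under $P_0$ this is a model in $\mathcal N$ with $\alpha_0=0$ and unit variances. Under $P_g$, given $Z_t$, both variables have mean $g(Z_t)/\sqrt2$ and variance $1-r/2$, and their covariance is $-r/2$. For large $n$ this is again a model in $\mathcal N$, with

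$$
\alpha_0=-\frac r{2-r},\quad\theta_0=\frac{\sqrt2\,g}{2-r},\quad m_0=\frac g{\sqrt2},\quad\operatorname{var}u_t=1-\frac r2,\quad\operatorname{var}e_t=\frac{1-r}{1-r/2}.\tag{a.8}
$$

The two values of $\alpha_0$ differ by at least $r/2$, and the total variation distance between the mixture and the null tends to zero. Under one of these models, any estimate errs by at least $r/4\ge cw_n/\sqrt n$ with probability at least $1/2-o(1)$. *Q.E.D.*

PROOF OF COROLLARY 1: Put $y=\log n/\log d$, so that $y\le k\le2\max(1,y)$.

(i) Let $\lambda=d/d_n^*$. For large $n$ we have $\log d\le\log_+\lambda+2\log\log n$, so

$$
\sqrt d/k\le(2+\log_+\lambda)\sqrt\lambda .
$$

If $d\ge\log n$, then also $\sqrt d/k\ge\sqrt\lambda/2$. If $d<\log n$, then $\lambda\to0$. The claims follow from $w_n^2=\log(1+\sqrt d/k)$.

(ii) We always have $w_n^2\le2y^{2-2s}\log d=2(\log d)^{2s-1}(\log n)^{2-2s}$. Suppose $\log d\ge\varepsilon(\log n)^\gamma$ for some fixed $\varepsilon>0$. Then $\log(1+\sqrt d/k)\ge\frac14\log d$ for large $n$, and

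$$
w_n^2\ge c\min\big\{\log d,\ (\log d)^{2s-1}(\log n)^{2-2s}\big\}.
$$

Both equivalences follow. *Q.E.D.*

PROOF OF THEOREM 2: (i) Put $\Delta=\tilde\alpha-\alpha_0$ and $h=\tilde\theta-\theta_0+\Delta m_0$. Then $|\Delta|\le3$ and $\|h\|_s\le6$. The residual vector is $\tilde e=e-F$, where $F=\Delta u+h$. Conditions B.1 and B.2 give $|u|^2/n\to\Sigma$ in probability, and $e\cdot u=O_P(\sqrt n)$.

The points $(\alpha_0\pm1,\theta_0\mp m_0)$ belong to the convex set in (2.3). Move the estimate a fraction $1/n$ of the way toward either point. The fitted values change by $(\pm u-F)/n$, and the sum of squares falls by at most $1/n$. Hence

$$
\tilde e\cdot(\pm u-F)\le\tfrac12+\frac{|\pm u-F|^2}{2n}=O_P(1).
$$

Equivalently, $|\tilde e\cdot u|+|F|^2\le e\cdot F+O_P(1)$. Expand $F$ and use

$$
\Delta\,e\cdot u-\Delta^2|u|^2\le\frac{(e\cdot u)^2}{4|u|^2}=O_P(1).
$$

Together with Lemma 2, this gives

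$$
|\tilde e\cdot u|+|h|^2\le|e\cdot h|+6|u\cdot h|+O_P(1)\lesssim\rho|h|+\sqrt n\,w .
$$

By (a.1) and Lemma 2,

$$
|h|^2+|\tilde e\cdot u|+|e\cdot h|+|u\cdot h|=O_P(\sqrt n\,w).\tag{a.9}
$$

The identity $\Delta|u|^2=e\cdot u-\tilde e\cdot u-u\cdot h$ now gives the expansion.

The variables $u_te_t$ are martingale differences with uniformly bounded fourth moments, and their average conditional variance tends to $\Omega$. The martingale central limit theorem (Hall and Heyde (1980, Corollary 3.1)) gives $n^{-1/2}e\cdot u\Rightarrow N(0,\Omega)$.

(ii) Pass to a subsequence on which $w_n\ge\varepsilon$, and use the models (a.8). Their variances tend to one, and they share a coefficient $\alpha_n$ with $\sqrt n|\alpha_n|\ge c_\varepsilon\varepsilon/2$.

Convergence along every sequence implies uniform convergence over the support of $\pi$. Thus $\sqrt n(\check\alpha-\alpha_n)\Rightarrow G$ under the mixture, and by Lemma 4 also under the null model. But $\sqrt n\,\check\alpha\Rightarrow G$ under the null model as well. Two sequences that differ by constants bounded away from zero cannot have the same limit law. *Q.E.D.*

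## APPENDIX B: PROOFS OF PROPOSITIONS

PROOF OF PROPOSITION 1: Conditions A.1, A.2, and B hold with $\Sigma=\sigma_u^2$ and $\Omega=\sigma_u^2\sigma_e^2$. Theorem 2 gives the first limit.

In the notation of its proof, $\Delta=O_P(n^{-1/2})$. By (a.9), both $|F|^2$ and $e\cdot F$ are $O_P(\sqrt n\,w)$. Hence $\tilde\sigma^2=n^{-1}|e|^2+o_P(n^{-1/2})$, and the ordinary central limit theorem applies. *Q.E.D.*

PROOF OF PROPOSITION 2: (i) Put $\tilde h=\tilde\theta-\theta_0$ and $\delta^2=w/\sqrt n$. Moving toward $\theta_0\pm v^*$, as in the proof of Theorem 2, gives

$$
|(e-\tilde h)\cdot v^*|+|\tilde h|^2\le e\cdot\tilde h+O_P(1).
$$

By Lemma 2 and (a.1),

$$
n^{-1}|\tilde h|^2=O_P(\delta^2),\qquad n^{-1}\tilde h\cdot v^*=n^{-1}e\cdot v^*+O_P(\delta^2).\tag{b.1}
$$

It remains to replace sample moments by population moments. Let $\mathcal F_x=\{h:\|h\|_s\le3,\ \|h\|\le x\}$, and define

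$$
U(x)=E\sup_{\mathcal F_x}\big|n^{-1}|h|^2-\|h\|^2\big|,\qquad U'(x)=E\sup_{\mathcal F_x}\big|n^{-1}h\cdot v^*-\langle h,v^*\rangle\big| .
$$

By symmetrization and the contraction principle (Ledoux and Talagrand (1991, Theorem 4.12)), both are at most $Cn^{-1}E\sup_{\mathcal F_x}|\epsilon\cdot h|$, where $\epsilon$ is a vector of independent uniform signs. Lemma 2 applies to $\epsilon$ and gives $E\|\epsilon\|_*^2\le C$. Since $\rho/\sqrt n\le\delta$ for large $n$, (a.2) and the Cauchy–Schwarz inequality yield

$$
U(x)+U'(x)\le C\big(\delta\sqrt{x^2+U(x)}+\delta^2\big).
$$

Hence $U(x)+U'(x)\le C(\delta x+\delta^2)$.

Take $x=y\delta$ with $y\ge1$. With probability at least $1-C/y$, the supremum in $U(x)$ is at most $x^2/2$. On that event, $\|\tilde h\|>x$ implies $n^{-1}|\tilde h|^2\ge x^2/2$, as one sees by scaling $\tilde h$ down to norm $x$. By (b.1), $\|\tilde h\|=O_P(\delta)$. The bound on $U'$ then gives

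$$
\langle\tilde h,v^*\rangle=n^{-1}\tilde h\cdot v^*+O_P(\delta^2).
$$

Combining this with (b.1) and (2.7) proves (i).

(ii) Here $v^*=\theta_0$. Pass to a subsequence with $w_n\ge\varepsilon$ and use the regression models of Lemma 4. The leading term vanishes under $P_0$ and has variance at most $r/n=o(1/n)$ under each $P_g$. An estimate with the stated expansion would therefore be $o_P(n^{-1/2})$ under $P_0$, and $r/2+o_P(n^{-1/2})$ under the mixture. Since $r\ge c_\varepsilon\varepsilon/\sqrt n$, this contradicts Lemma 4. *Q.E.D.*

## REFERENCES

BARRON, A. (1993): "Universal Approximation Bounds for Superpositions of a Sigmoidal Function," *IEEE Transactions on Information Theory*, 39, 930–945.

BESKOS, A., O. PAPASPILIOPOULOS, G. ROBERTS, AND P. FEARNHEAD (2006): "Exact and Computationally Efficient Likelihood-Based Estimation for Discretely Observed Diffusion Processes," *Journal of the Royal Statistical Society, Series B*, 68, 333–382.

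BRADIC, J., V. CHERNOZHUKOV, W. NEWEY, AND Y. ZHU (2019): "Minimax Semiparametric Learning with Approximate Sparsity," arXiv:1912.12213.

BROWN, R., J. DURBIN, AND J. EVANS (1975): "Techniques for Testing the Constancy of Regression Relationships over Time," *Journal of the Royal Statistical Society, Series B*, 37, 149–192.

CAI, T., AND Z. GUO (2017): "Confidence Intervals for High-Dimensional Linear Regression: Minimax Rates and Adaptivity," *The Annals of Statistics*, 45, 615–646.

CHEN, X., Y. LIU, S. MA, AND Z. ZHANG (2020): "Efficient Estimation of General Treatment Effects Using Neural Networks with a Diverging Number of Confounders," arXiv:2009.07055.

CHEN, X., AND X. SHEN (1998): "Sieve Extremum Estimates for Weakly Dependent Data," *Econometrica*, 66, 289–314.

CHEN, X., AND H. WHITE (1999): "Improved Rates and Asymptotic Normality for Nonparametric Neural Network Estimators," *IEEE Transactions on Information Theory*, 45, 682–691.

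CHERNOV, A., Y. KALNISHKAN, F. ZHDANOV, AND V. VOVK (2010): "Supermartingales in Prediction with Expert Advice," *Theoretical Computer Science*, 411, 2647–2669.

DESHPANDE, Y., L. MACKEY, V. SYRGKANIS, AND M. TADDY (2018): "Accurate Inference for Adaptive Linear Models," *International Conference on Machine Learning*.

HALL, P., AND C. HEYDE (1980): *Martingale Limit Theory and Its Application*. New York: Academic Press.

HIRSHBERG, D., AND S. WAGER (2021): "Augmented Minimax Linear Estimation," *The Annals of Statistics*, 49, 3206–3227.

INGSTER, Y., A. TSYBAKOV, AND N. VERZELEN (2010): "Detection Boundary in Sparse Regression," *Electronic Journal of Statistics*, 4, 1476–1526.

KLUSOWSKI, J., AND A. BARRON (2017): "Minimax Lower Bounds for Ridge Combinations Including Neural Nets," arXiv:1702.02828.

LAI, T. L., AND C. Z. WEI (1982): "Least Squares Estimates in Stochastic Regression Models with Applications to Identification and Control of Dynamic Systems," *The Annals of Statistics*, 10, 154–166.

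LEDOUX, M., AND M. TALAGRAND (1991): *Probability in Banach Spaces*. Berlin: Springer-Verlag.

MA, S., AND Y. YANG (2026): "Minimax Rates for Learning Spectral Barron Functions by Deep ReLU Neural Networks," arXiv:2609.39020.

ROBINSON, P. M. (1988): "Root-N-Consistent Semiparametric Regression," *Econometrica*, 56, 931–954.

SHEN, X. (1997): "On Methods of Sieves and Penalization," *The Annals of Statistics*, 25, 2555–2591.

VOVK, V., A. TAKEMURA, AND G. SHAFER (2005): "Defensive Forecasting," *Tenth International Workshop on Artificial Intelligence and Statistics*.
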